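\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Number of Stability Transitions in Symmetric IoT Networks with Aggregators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the stability of a symmetric random access network with two aggregators depends on the number $M$ of sensors per aggregator. Pappas, Dimitriou and Chen observed numerically that the queues can be stable, then unstable, and then stable again as $M$ grows. We determine how far this behavior can go under Rayleigh fading, when the mean received powers are drawn from an arbitrary law, independently for each sensor and slot. Up to finitely many exceptions, a set of positive integers is the set of unstable sizes for some law if and only if the points at which membership changes have summable reciprocals. Infinitely many changes require a law with unbounded support. If we count only changes with a margin $\delta$ between the arrival and service rates, their largest possible number up to size $N$ is $(2/\pi^2+o(1))\ln(1/\delta)\ln N$, as $\delta\to0$ with $\ln\ln(1/\delta)=o(\ln N)$. Finally, $k$ power levels produce at most $k$ intervals of unstable sizes, all finite. Thus the symmetric network of the original study has at most one such interval, at every decoding threshold.
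\end{abstract}

\section{Introduction}
An Internet of Things (IoT) network is rarely deployed all at once. Sensors are added over time, while the infrastructure that collects their data stays in place. When this infrastructure consists of buffered relays, or aggregators, the operator needs to know for which numbers of sensors the buffers are stable. An additional sensor brings both traffic and interference, so the answer need not be a single threshold.

Relaying at the network level was analyzed in \cite{Sadek}, and a full-duplex relay serving many random access users was studied in \cite{Pappas15}. Pappas, Dimitriou and Chen \cite{PDC} considered two aggregators, each serving its own group of sensors, and derived the throughput, the stability region and bounds on the delay. Their Table~I lists the stable sizes of a symmetric network with up to $30$ sensors per aggregator. For signal-to-interference-plus-noise ratio (SINR) thresholds below one, it shows a single change from stability to instability. For three of the four settings with a threshold above one, it shows a return to stability. These findings are numerical, and all sensors in them have the same mean received power. They raise the question of how often, and at which sizes, stability can be lost and regained.

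The closest analytical work concerns capture, that is, the decoding of packets in the presence of others \cite{Ghez}. Zorzi and Rao \cite{ZR} computed capture probabilities under Rayleigh fading, shadowing and random locations. Hajek, Krishna and LaMaire \cite{HKL} showed that, for received powers with a polynomial tail, the limit for many stations depends only on the threshold and the tail exponent. Random power levels were optimized for throughput in \cite{LKZ}, and the distribution of the number of captured packets was obtained in \cite{ZZ}. Stability and metastability for a population that changes over time were treated in \cite{AAB}. These works evaluate or optimize the throughput, or find its limit. We know of no earlier characterization of where the throughput, as a function of the population, can cross a given service rate.

\subsection{Contributions}
We keep the protocol of \cite{PDC}, with two symmetric areas and Rayleigh fading. We allow the mean received powers to be drawn from a law $F$, independently over sensors and slots, as is usual in the capture literature. The symmetric network of \cite{PDC} is the case where $F$ is a point mass. Fix any threshold $\gamma>0$, sensor transmission probability $t\in(0,1)$ and saturated service rate $\mu\in(0,1)$. A \emph{transition} is a size $M$ whose stability differs from that of $M-1$.

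Our main result, Theorem~\ref{thm:main}, shows that the set $T$ of transitions always satisfies
\[
\sum_{M\in T}\frac1M\le\frac{2t}{(1-t)\mu},
\]
and that \emph{every} set with a small enough sum of reciprocals is exactly the set of transitions for some law. For example, stability can change at every large square, but it cannot change at every large prime or periodically.

In that construction the gap between the arrival and service rates shrinks as the network grows. We therefore also count the changes that have a prescribed margin $\delta$. Theorem~\ref{thm:margin} gives an upper bound for all laws and a construction with the same leading constant $2/\pi^2$.

Theorem~\ref{thm:levels} shows that $k$ power levels allow at most $k$ intervals of unstable sizes, all finite. This number is attained under a condition on $\mu$ that always holds for the Rayleigh second hop of \cite{PDC}. For $k=1$ the theorem proves that the stable--unstable--stable pattern is the most complicated one in the symmetric model of \cite{PDC}. It also shows that the return to stability occurs for thresholds below one, beyond the range of their table.

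The function theory that we use is classical. The use of Blaschke products and their inverse transforms follows the proof of the M\"untz--Sz\'asz theorem in \cite[Ch.~15]{Rudin}, and the bound for $k$ levels is an argument of Descartes type \cite[Part~V]{PS}. The difficulty in turning these tools into networks is that one law $F$ governs both the signal and the interference, so the throughput is nonlinear in $F$. We solve the resulting inverse problem in Lemma~\ref{lem:inverse}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:stab} states the results on exact transitions. Section~\ref{sec:prelim} develops the tools, which Section~\ref{sec:margin} applies to transitions with a margin. Examples and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:concl}. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{Network Layer Model}
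There are two areas and one destination. Each area has $M$ saturated sensors and one aggregator with an infinite buffer. In every slot each sensor transmits with probability $t\in(0,1)$, independently of everything else. An aggregator hears only its own area, whereas the destination hears both. A packet joins the queue of its aggregator when the aggregator decodes it and the destination does not.

The aggregators forward packets on a separate band. An aggregator with a non-empty queue transmits with probability $\alpha$. It succeeds with probability $r_1$ if it transmits alone, and with probability $r_2\le r_1$ otherwise. When both queues are non-empty, each is served at rate
\begin{equation}\label{eq:mu}
\mu=\alpha[(1-\alpha)r_1+\alpha r_2].
\end{equation}
Throughout, $0<\mu<1$, and no parameter is changed as $M$ grows.

\subsection{Physical Layer Model}
Normalize the noise powers to one. In each slot, a sensor has mean received power $X$ at its aggregator and $Y$ at the destination. The pairs $(X,Y)$ are independent over sensors and slots, with a common law $F$ on $(0,\infty)^2$. They can represent shadowing, mobility or randomized transmit power, and $X$ and $Y$ may be dependent. The received power on a link is its mean multiplied by an independent unit exponential variable. A packet is decoded when its SINR is at least $\gamma>0$. We write
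\[
g=\frac{\gamma}{1+\gamma},\qquad a(x)=e^{-\gamma/x}.
\]
A decoded packet carries at least a fraction $g$ of the total received power. Hence a receiver decodes at most $1/g$ packets in a slot.

\section{Throughput and Stability Analysis}\label{sec:stab}

\subsection{Throughput Analysis}
Condition on the set of transmitting sensors and on their mean powers. A transmitting sensor with mean powers $(x,y)$ is decoded by its aggregator with probability $a(x)\prod_j x/(x+\gamma X_j)$, where $j$ runs over the other transmitters in its area. It is decoded by the destination with probability $a(y)\prod_j y/(y+\gamma Y_j)$, where $j$ runs over the other transmitters in both areas. The two events are conditionally independent. Define
\begin{align*}
q(x)&=\E\frac{\gamma X}{x+\gamma X},&
u(x)&=1-tq(x),\\
\tilde u(y)&=1-t\,\E\frac{\gamma Y}{y+\gamma Y},&
v(x,y)&=1-t+t\,\E\frac{xy}{(x+\gamma X)(y+\gamma Y)}.
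\end{align*}
The functions $u,\tilde u,v$ take values in $[1-t,1)$, and $v(x,y)\le u(x)$. Averaging over the other sensors, we find that an aggregator decodes packets at rate
\begin{equation}\label{eq:lamR}
\lambda_R(M)=tM\,\E\big[a(X)u(X)^{M-1}\big],
\end{equation}
and that the arrival rate at its queue is
\begin{equation}\label{eq:lam}
\lambda(M)=\lambda_R(M)-tM\,\E\big[a(X)a(Y)v(X,Y)^{M-1}\tilde u(Y)^{M}\big].
\end{equation}
Expressions of the form \eqref{eq:lamR} are standard \cite{ZR}. For a point mass, \eqref{eq:lam} is the arrival rate of \cite{PDC} with the binomial sums evaluated.

For integers $M\ge1$ we have $0\le\lambda(M)\le\lambda_R(M)\le1/g$. If $Y$ equals a constant $y$, then $\tilde u(Y)=1-tg$, and so
\begin{equation}\label{eq:direct}
0\le\lambda_R(M)-\lambda(M)\le g^{-1}a(y)(1-tg)^M .
\end{equation}

\subsection{Stability Analysis at the Aggregators}
By \cite[Theorem~III.1]{PDC}, the symmetric system is stable when $\lambda(M)<\mu$ and unstable when $\lambda(M)>\mu$. The reason is that a non-empty queue is served with probability at least $\mu$, and with probability exactly $\mu$ while both queues are non-empty. We call the size $M$ \emph{stable} if $\lambda(M)<\mu$ and \emph{unstable} otherwise, so ties are unstable by convention. The size $0$ is stable.

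Let $T(F)$ be the set of $M\ge1$ such that exactly one of $M-1$ and $M$ is stable. A \emph{window} is a maximal interval of unstable sizes.

\begin{thm}\label{thm:main}
Fix $\gamma>0$ and $t,\mu\in(0,1)$.
\begin{enumerate}
\item[(a)] For every law $F$,
\[
\sum_{M\in T(F)}\frac1M\le\frac{2t}{(1-t)\mu}.
\]
\item[(b)] There is $c=c(\gamma,t,\mu)>0$ with the following property. For every set $T$ of positive integers with $\sum_{M\in T}1/M\le c$, there is a law of $X$ such that, for every constant value of $Y$, we have $T(F)=T$. Moreover, $\lambda(M)\ne\mu$ for all $M$, and $\lambda(M)\to\mu$.
\end{enumerate}
\end{thm}
\begin{proof}
Both parts are proved in Appendix~\ref{app:main}, using the lemmas of Section~\ref{sec:prelim}.
\end{proof}

\begin{cor}\label{cor:iff}
Let $U$ be a set of positive integers, and let $\partial U$ be the set of $M\ge1$ such that exactly one of $M-1$ and $M$ belongs to $U$. There is a law whose set of unstable sizes differs from $U$ in finitely many elements if and only if $\sum_{M\in\partial U}1/M<\infty$.
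\end{cor}
\begin{proof}
A finite change of $U$ changes finitely many elements of $\partial U$, so necessity follows from Theorem~\ref{thm:main}(a). Conversely, let $U_n=U\cap[n,\infty)$. Then $\partial U_n\subseteq\{n\}\cup(\partial U\cap[n,\infty))$. For large $n$, part (b) applies to $T=\partial U_n$, and the set of unstable sizes is then $U_n$.
\end{proof}

\begin{remark}
Placing all finite words in the letters ``stable'' and ``unstable'' far enough apart, we obtain one law under which every such word occurs on consecutive sizes. At the other extreme, $T=\emptyset$ gives a network that is stable at every size and whose relayed throughput per aggregator tends to the stability limit $\mu$. That heavy tails can give a positive limiting throughput is known from \cite{ZR,HKL}.
\end{remark}

\begin{remark}
If $X\le x_{\max}$, then $q(X)\ge q(x_{\max})>0$, and $\lambda(M)\to0$ exponentially. Infinitely many transitions therefore require unbounded $X$. Any finite part of a pattern in Theorem~\ref{thm:main}(b), however, is also produced by a law with finite support. Indeed, $\lambda(M)$ is the expectation of a bounded continuous function of finitely many independent copies of $(X,Y)$, so finitely many strict inequalities survive a close enough weak approximation of $F$.
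\end{remark}

The next theorem gives the number of power levels needed for a given number of windows.

\begin{thm}\label{thm:levels}
If $X$ takes at most $k$ values, there are at most $k$ windows, and all are finite. If $\mu<1/(eg)$, then for every $k\ge1$ there is a law with $k$ values of $X$ and constant $Y$ that has exactly $k$ windows.
\end{thm}
\begin{proof}
Appendix~\ref{app:levels} contains the bound and the construction.
\end{proof}

If the second hop has Rayleigh fading, equal mean powers and the same threshold $\gamma$, as in the numerical study of \cite{PDC}, then $r_2=r_1/(1+\gamma)$. In that case \eqref{eq:mu} gives $\mu=\alpha r_1(1-\alpha g)\le1/(4g)$, so the condition $\mu<1/(eg)$ holds automatically.

\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Transitions and zeros}
Since $u,\tilde u,v\in[1-t,1)$, replacing $M$ by a complex variable $z$ in \eqref{eq:lamR} and \eqref{eq:lam} defines entire functions. Put
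\[
f(z)=\lambda(z)-\mu,\qquad b=\frac{2t}{1-t}.
\]
As $f(0)=-\mu$, the zeros of $f$ are isolated. List the positive ones, with multiplicity, as $z_1\le z_2\le\cdots$.

\begin{lemma}\label{lem:zeros}
For every law $F$ the following hold.
\begin{enumerate}
\item[(i)] If $m_1<m_2<\cdots$ are the transitions, then for each $m_j$ the zero $z_j$ exists and $z_j\le m_j$.
\item[(ii)] For real $x>0$ we have $\lambda(x)\le bx/2$. For $\re z>0$,
\begin{equation}\label{eq:growth}
|\lambda(z)|\le b|z|,\qquad
|\lambda(z)|\le\frac{2}{(1-t)g}\,\frac{|z|}{\re z}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $m_0=0$. Whenever these transitions exist, $f(m_{2i})<0$ and $f(m_{2i+1})\ge0$. Thus $(m_{2i},m_{2i+1}]$ contains a zero. The number of zeros in $(m_{2i},m_{2i+2})$ is even, hence at least two. It follows that $(0,m_j]$ contains at least $j$ zeros.

(ii) The real bound follows from $\lambda(x)\le\lambda_R(x)$ and $u^{x-1}\le1/(1-t)$. Now let $x=\re z$. Both $|u^{z-1}|$ and $|v^{z-1}\tilde u^z|$ are at most $u^x/(1-t)$, so
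\[
|\lambda(z)|\le b|z|\,\E[a(X)u(X)^x].
\]
This gives the first inequality in \eqref{eq:growth}. For the second, take $m=\lfloor x\rfloor+1$ and note that $t\,\E[a(X)u(X)^x]\le\lambda_R(m)/m\le1/(gx)$.
\end{proof}

We use the following standard consequence of the maximum principle, the half-plane form of the Blaschke inequality \cite[Ch.~15]{Rudin}. Suppose that $\Phi$ is analytic and $|\Phi|\le K$ on $\re z>0$. If $p_1,\dots,p_n$ are positive zeros of $\Phi$, each repeated at most as often as its multiplicity, then
\begin{equation}\label{eq:blaschke}
|\Phi(x)|\le K\prod_{j=1}^n\frac{|x-p_j|}{x+p_j},\qquad x>0.
\end{equation}

\subsection{The inverse problem}
The next lemma allows us to prescribe the arrival rate at all sizes simultaneously, up to an exponentially small error.

\begin{lemma}\label{lem:inverse}
There is $s_0=s_0(\gamma,t,\mu)>0$ with the following property. For every Borel function $w:[0,s_0]\to[0,(1+\mu)/2]$, there is a law of $X$ such that, for every constant value of $Y$ and every integer $M\ge1$,
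\begin{equation}\label{eq:inverse}
-\frac1g\,e^{-s_0M}\le\lambda(M)-M\int_0^{s_0}e^{-Ms}w(s)\,ds\le\frac\mu4\,e^{-s_0M}.
\end{equation}
\end{lemma}
\begin{proof}
The law is obtained in Appendix~\ref{app:inverse} as the fixed point of a contraction.
\end{proof}

\section{Explicit Bounds for Transitions with a Margin}\label{sec:margin}
A change of stability is hard to observe if $\lambda(M)$ stays very close to $\mu$. For $\delta>0$, consider sequences of integers $1\le M_1<\dots<M_n\le N$ such that the numbers $\lambda(M_j)-\mu$ alternate in sign and have absolute value at least $\delta$. Let $V_F(\delta,N)$ be the largest value of $n-1$, or zero if there is no such sequence.

\begin{thm}\label{thm:margin}
There are $C,\delta_0>0$, depending only on $\gamma,t,\mu$, such that the following hold for $0<\delta<\delta_0$, with $\ell=\ln(1/\delta)$.
\begin{enumerate}
\item[(a)] For every law $F$ and every $N\ge1$,
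\[
V_F(\delta,N)\le\frac{2}{\pi^2}(\ell+C\ln\ell)(\ln N+2).
\]
\item[(b)] There is a law of $X$, depending on $\delta$, such that for every constant value of $Y$ and every $N\ge1$,
\[
V_F(\delta,N)\ge\frac{2}{\pi^2}\,\ell\,\ln\frac{N}{C\ell}.
\]
\end{enumerate}
Hence $\max_FV_F(\delta,N)=(2/\pi^2+o(1))\ln(1/\delta)\ln N$ as $\delta\to0$ with $\ln\ln(1/\delta)=o(\ln N)$.
\end{thm}

\begin{proof}
(a) Assume $\ell\ge2$, and put $\beta=1-1/\ell$ and $\Phi(z)=f(z^\beta)$. If $\re z>0$, then
\[
\frac{|z^\beta|}{\re z^\beta}\le\frac1{\sin(\pi/(2\ell))}\le\ell .
\]
By \eqref{eq:growth}, $|\Phi|\le K\ell$ on the right half-plane, where $K=3/((1-t)g)$.

Take an alternating sequence $M_1<\dots<M_n$ as above. Put $\xi_j=\beta^{-1}\ln M_j$, so that $\xi_j\in[0,\Lambda]$ with $\Lambda=\beta^{-1}\ln N$. We have $|\Phi(e^{\xi_j})|\ge\delta$, and $\Phi$ has a zero between each two consecutive points $e^{\xi_j}$. In logarithmic coordinates, the negative logarithm of a factor in \eqref{eq:blaschke} is given by the kernel
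\[
G(\xi)=\ln\coth\frac{|\xi|}{2}=\sum_{m=1,3,5,\dots}\frac2m\,e^{-m|\xi|},
\]
which is familiar from rational approximation \cite{Newman}. It decreases in $|\xi|$. Apply \eqref{eq:blaschke} at $e^{\xi_j}$ with one zero from each gap, and replace each zero by the end of its gap that is farther from $e^{\xi_j}$. This gives
\begin{equation}\label{eq:energy}
\sum_{i\ne j}G(\xi_i-\xi_j)\le\ell+\ln(K\ell),\qquad j=1,\dots,n.
\end{equation}

We bound the left side from below on average. Let $\nu_m$ be the measure on $[0,\Lambda]$ with density $m/2$ and an atom of mass $1/2$ at each end; this is the weight measure of an interval \cite{Willerton}. Direct integration gives $\int e^{-m|\xi-\eta|}\,d\nu_m(\eta)=1$ for $\xi\in[0,\Lambda]$. The kernel $e^{-m|\xi-\eta|}$ is positive definite. The Cauchy--Schwarz inequality for $\nu_m$ and the counting measure of the $\xi_j$ therefore yields
\[
\sum_{i,j}e^{-m|\xi_i-\xi_j|}\ge\frac{n^2}{1+m\Lambda/2}\ge\frac{2n^2}{m(\Lambda+2)}.
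\]
Average \eqref{eq:energy} over $j$, keep only the terms $m=1,3,\dots,2J-1$ of $G$, and subtract the diagonal $i=j$. Over these values of $m$ we have $\sum m^{-2}\ge\pi^2/8-1/(4J)$ and $\sum2/m\le2+\ln(2J)$. Hence
\[
\ell+\ln(K\ell)\ge\sum_m\frac2m\left(\frac{2n}{m(\Lambda+2)}-1\right)
\ge\frac{n}{\Lambda+2}\left(\frac{\pi^2}{2}-\frac1J\right)-2-\ln(2J).
\]
Taking $J=\lceil\ell\rceil$ and using $\Lambda+2\le(\ln N+2)/\beta$ proves (a).

(b) Put $\rho=\min(\mu,1-\mu)/2$ and $\omega=2\ell/\pi$. Apply Lemma~\ref{lem:inverse} to
\[
w(s)=\mu+\rho\cos(\omega\ln s),\qquad s>0,
\]
with $w(0)=\mu$. We have $M\int_0^\infty e^{-Ms}s^{i\omega}\,ds=\Gamma(1+i\omega)M^{-i\omega}$. Extending the integral in \eqref{eq:inverse} to infinity adds an error of at most $e^{-s_0M}$. Thus
\begin{equation}\label{eq:osc}
\big|f(M)-A\cos(\omega\ln M-\varphi)\big|\le\frac2g\,e^{-s_0M},
\end{equation}
where $\varphi=\arg\Gamma(1+i\omega)$ and
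\[
A=\rho\,|\Gamma(1+i\omega)|=\rho\sqrt{\frac{\pi\omega}{\sinh\pi\omega}}\ge2\rho\sqrt\ell\,\delta .
\]
Choose $\delta_0$ so that $A\ge4\delta$. Choose $C_1\ge1$, depending only on $\gamma,t,\mu$, so that the right side of \eqref{eq:osc} is at most $\delta$ for $M\ge C_1\ell$.

Let $x\ge C_1\ell+1$ be a point where $\cos(\omega\ln x-\varphi)=\pm1$, and put $M=\lfloor x\rfloor$. Rounding changes the phase by at most $\omega/M\le1$. Since $\cos1>1/2$, we get $\pm f(M)>\delta$. These points $x$ have alternating signs and are spaced $\pi/\omega$ apart in $\ln x$. Consequently
\[
V_F(\delta,N)\ge\frac\omega\pi\ln\frac{N}{C_1\ell+1}-2,
\]
which gives (b) for large enough $C$.
\end{proof}

\section{Numerical Results}\label{sec:num}
We evaluate \eqref{eq:lam} for the geometry of \cite{PDC}. The sensor--aggregator, sensor--destination and aggregator--destination distances are $60$, $130$ and $80$~m, and the path loss exponent is $4$. Sensors transmit at $1$~mW and aggregators at $10$~mW, with $t=0.2$ and $\alpha=0.8$. The noise power is not stated in \cite{PDC}; we take $10^{-11}$~W, which agrees with the two rows of its Table~I used below. No proof depends on these rounded values.

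\subsection{One Power Level}
For $\gamma=0.2$ we have $\mu\approx0.688$, and
\[
\lambda(6)\approx0.594,\quad\lambda(7)\approx0.697,\quad\lambda(99)\approx0.695,\quad\lambda(100)\approx0.679.
\]
By Theorem~\ref{thm:levels}, these four values determine the stability of every size: the only window is $\{7,\dots,99\}$. The table in \cite{PDC} shows its part $\{7,\dots,30\}$.

\subsection{Two Power Levels}
For $\gamma=2$ we have $\mu\approx0.344$, and one power level gives the window $\{3,\dots,13\}$ found in \cite{PDC}. Now let the mean power at the aggregator be multiplied by $256$ (about $24$~dB) with probability $0.05$. Table~\ref{tab:two} shows that a second window appears, and Theorem~\ref{thm:levels} excludes a third.

\begin{table}[h]
\centering
\caption{Arrival rate with two power levels, for $\mu\approx0.344$.}\label{tab:two}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$M$ & $2$ & $7$ & $30$ & $120$ & $300$\\\hline
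$\lambda(M)$ & $0.27$ & $0.49$ & $0.30$ & $0.45$ & $0.26$\\\hline
Queues & stable & unstable & stable & unstable & stable\\\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Directions}\label{sec:concl}
For a symmetric network with Rayleigh fading and independently drawn mean powers, we characterized the possible sets of unstable sizes up to finite changes. We also found the largest number of windows with $k$ power levels when $\mu<1/(eg)$, and the leading term of the largest number of transitions with a small margin. With one power level, a network that has regained stability keeps it as more sensors are added. With two levels this already fails.

We have not determined the best constant $c$ in Theorem~\ref{thm:main}(b), or the largest number of windows when $X$ has a prescribed dynamic range. Our upper bounds rely on the product formula for Rayleigh fading, and we do not know whether the summability condition is necessary for every fading law.

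\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Part (a)}
Let $\Phi(z)=f(z)/(\mu+bz)$. For $\re z>0$ we have $|\mu+bz|\ge(\mu+b|z|)/\sqrt2$, so \eqref{eq:growth} gives $|\Phi|\le\sqrt2$. Put $x=\mu/b$. The real bound in Lemma~\ref{lem:zeros}(ii) gives $f(x)\le-\mu/2$, and hence $|\Phi(x)|\ge1/4$. It also shows that every positive zero satisfies $z_j\ge2x$. By \eqref{eq:blaschke}, for the first $n$ zeros,
\[
\frac14\le\sqrt2\prod_{j=1}^n\frac{z_j-x}{z_j+x}\le\sqrt2\exp\Big(-2x\sum_{j=1}^n\frac1{z_j}\Big).
\]
Since $\ln(4\sqrt2)<2$, we obtain $\sum_j1/z_j\le1/x=b/\mu$. Lemma~\ref{lem:zeros}(i) completes the proof.

\subsection{Part (b)}
Let $s_0$ be given by Lemma~\ref{lem:inverse}, and put $L=3/s_0$. We take $c\le1/2$ and impose three further smallness conditions below, each involving only $\gamma,t,\mu$. List the numbers $m-1/2$, $m\in T$, as $\zeta_1<\zeta_2<\cdots$, and define
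\[
\sigma=\sum_j\frac1{\zeta_j}\le2c,\qquad B(z)=\prod_j\frac{\zeta_j-z}{\zeta_j+z}.
\]
An empty product is one. The product converges locally uniformly on $\re z>-1/2$. For $\re z\ge0$, each factor has modulus at most one and differs from one by at most $2|z|/\zeta_j$. Therefore
\begin{equation}\label{eq:B}
|B(z)|\le1,\qquad|1-B(z)|\le2\min(1,\sigma|z|),\qquad\re z\ge0.
\end{equation}
At an integer $M\ge1$, the sign of $B(M)$ is $(-1)^{|T\cap[1,M]|}$. We shall construct a law for which $f(M)$ has the sign of $-B(M)$ for every $M\ge1$.

\emph{Step 1: a lower bound for $|B(M)|$.} Suppose $\sigma>0$. If $\zeta_j>2M$, then
\[
\ln\frac{\zeta_j+M}{\zeta_j-M}\le\frac{2M}{\zeta_j-M}\le\frac{4M}{\zeta_j},
\]
so the product of these factors is at least $e^{-4\sigma M}$. The number $n$ of remaining factors is at most $2\sigma M$. Their zeros are distinct half-integers, so the $i$th closest to $M$ is at distance at least $i/4$. Their denominators are at most $3M$. If $n\ge1$, their product has modulus at least
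\[
\frac{n!}{(12M)^n}\ge\exp\Big(-n\ln\frac{12eM}{n}\Big)\ge\exp\Big(-2\sigma M\ln\frac{6e}{\sigma}\Big),
\]
because $n\ln(12eM/n)$ increases for $n\le12M$. The final bound also holds if $n=0$. Since $4\sigma+2\sigma\ln(6e/\sigma)\to0$ as $\sigma\to0$, we can choose $c$ so that
\begin{equation}\label{eq:Blow}
|B(M)|\ge e^{-s_0M/3},\qquad M=1,2,\dots
\end{equation}
This inequality is trivial when $\sigma=0$.

\emph{Step 2: the function $w$.} Put
\[
\psi(z)=\frac{1-B(z)}{z}\,\frac{L}{L+z},\qquad
h(s)=\frac1{2\pi}\int_{-\infty}^{\infty}\psi(i\tau)e^{i\tau s}\,d\tau .
\]
The function $\psi$ is analytic in a neighborhood of $\re z\ge0$. By \eqref{eq:B}, it satisfies $|\psi(z)|\le2\min(\sigma,L/|z|^2)$ on that half-plane. Hence $h$ is continuous and $|h|\le(4/\pi)\sqrt{\sigma L}$. It is real because $\psi(\bar z)=\overline{\psi(z)}$. Fubini's theorem and Cauchy's formula give
\[
\int_0^\infty e^{-Ms}h(s)\,ds=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\psi(i\tau)}{M-i\tau}\,d\tau=\psi(M).
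\]
Define $w(s)=\mu(e^{-Ls}+h(s))$. Then
\begin{equation}\label{eq:target}
M\int_0^\infty e^{-Ms}w(s)\,ds=\mu-\mu B(M)\frac{L}{L+M}.
\end{equation}
Choose $c$ small enough that $|h|\le\min(e^{-3},(1-\mu)/2)$. Since $Ls_0=3$, we have $0\le w\le(1+\mu)/2$ on $[0,s_0]$, and $|w|\le2e^{-3}\mu\le\mu/4$ on $[s_0,\infty)$.

\emph{Step 3: the signs.} Apply Lemma~\ref{lem:inverse} to the restriction of $w$ to $[0,s_0]$. The range $s>s_0$ contributes at most $(\mu/4)e^{-s_0M}$ in absolute value to the left side of \eqref{eq:target}. Hence
\begin{equation}\label{eq:error}
-\frac2g\,e^{-s_0M}\le f(M)+\mu B(M)\frac{L}{L+M}\le\frac\mu2\,e^{-s_0M}.
\end{equation}
By \eqref{eq:Blow} and $L/(L+M)\ge e^{-M/L}=e^{-s_0M/3}$,
\[
\mu|B(M)|\frac{L}{L+M}\ge\mu e^{-2s_0M/3}.
\]
If $B(M)>0$, the upper bound in \eqref{eq:error} gives $f(M)<0$. If $B(M)<0$, then $M\ge\min T\ge1/c$, and the lower bound gives
\[
f(M)\ge e^{-s_0M}\big(\mu e^{s_0/(3c)}-2/g\big).
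\]
This is positive for small enough $c$. Thus $T(F)=T$, and there are no ties. Finally, \eqref{eq:error} and $|B|\le1$ imply $f(M)\to0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:levels}}\label{app:levels}
Suppose that $X$ takes the values $x_1,\dots,x_k$, and put $s_i=-\ln u(x_i)>0$. By \eqref{eq:lam} and $\mu/z=\mu\int_0^\infty e^{-sz}\,ds$, for $z>0$ we can write
\[
\frac{f(z)}{z}=\sum_{i=1}^kc_ie^{-s_iz}-\int_0^\infty e^{-sz}\,d\nu(s).
\]
Here the $c_i$ are constants, and $\nu$ is $\mu$ times Lebesgue measure plus a finite positive measure. The operator $\prod_{i=1}^k(d/dz+s_i)^2$ annihilates the sum and leaves
\[
-\int_0^\infty\prod_{i=1}^k(s_i-s)^2e^{-sz}\,d\nu(s),
\]
which is negative for all $z>0$. By Rolle's theorem, each operator $d/dz+s_i=e^{-s_iz}(d/dz)e^{s_iz}$ lowers the number of positive zeros, counted with multiplicity, by at most one. Thus $f$ has at most $2k$ positive zeros, and Lemma~\ref{lem:zeros}(i) allows at most $2k$ transitions. Also $\lambda(M)\le\lambda_R(M)\to0$, so all large sizes are stable. This proves the first assertion.

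For the second, let $\varepsilon>0$ be small and take $Y=\varepsilon$. Let $X$ equal $x_i=\varepsilon^{-ki}$ with probability $p_i$, where $p_i=\varepsilon^{i-1}$ for $2\le i\le k$ and $p_1=1-\sum_{i\ge2}p_i$. Level $i$ contributes $gp_i$ to $q(x_i)$. The higher levels contribute $O(\varepsilon^i)$ and the lower ones $O(\varepsilon^k)$. Hence
\[
\tau_i:=tq(x_i)=tgp_i(1+O(\varepsilon)).
\]
As $\varepsilon\to0$ we have $a(x_i)\to1$ and $a(Y)\to0$. Equations \eqref{eq:lamR} and \eqref{eq:direct} now give, uniformly in $M\ge1$,
\[
\lambda(M)=\frac1g\sum_{i=1}^kM\tau_i(1-\tau_i)^{M-1}+o(1).
\]

Let $M_i=\lfloor1/\tau_i\rfloor\ge1$. The function $\tau\mapsto M\tau(1-\tau)^{M-1}$ increases on $[0,1/M]$, and $1/(M_i+1)<\tau_i\le1/M_i$. So at $M=M_i$ the $i$th summand is at least $(M_i/(M_i+1))^{M_i}>1/e$. It follows that $\lambda(M_i)\ge1/(eg)-o(1)>\mu$.

Let $M_i'=\lfloor\varepsilon^{1/2-i}\rfloor$. For every $j$, the product $M_i'\tau_j$ tends to zero or to infinity. Since $M\tau_j(1-\tau_j)^{M-1}\le M\tau_je^{-M\tau_j}/(1-t)$, we get $\lambda(M_i')\to0$. For small $\varepsilon$ we have $M_1<M_1'<\dots<M_k<M_k'$. There are therefore at least $k$ windows, and by the first assertion exactly $k$.\hfill$\square$

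\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}
Write $\bar w=(1+\mu)/2<1$. Choose $0<x_0<x_1$ such that
\[
a(x_0)=\frac{\mu g}{4(1+\gamma)},\qquad
\theta:=\bar w\Big(\frac{2}{a(x_1)}-1\Big)<1.
\]
This is possible because $a$ increases from zero to one. Set
\[
q_0=\frac{\gamma x_0}{x_1+\gamma x_0}<g,\qquad s_0=\frac{tq_0}{2}.
\]
These choices do not depend on $w$. Extend $w$ by zero beyond $s_0$, and define
\[
W(p)=\int_0^pw\big(-\ln(1-tr)\big)\,dr,\qquad0\le p\le1.
\]
The function $W$ is nondecreasing and $\bar w$-Lipschitz, with $W(0)=0$.

\emph{Step 1: the fixed point.} Let $\mathcal P$ be the set of probability laws on $[x_0,\infty)$. It is complete under the distance
\[
d(P,P')=\sup_x\big|P((x,\infty))-P'((x,\infty))\big|.
\]
For $P\in\mathcal P$, let $q_P(x)=\int\gamma\xi/(x+\gamma\xi)\,dP(\xi)$. This function has a continuous negative derivative and tends to zero at infinity. It satisfies $q_P(x_0)\ge g$ and $q_P(x_1)\ge q_0$. The integrand increases from zero to one as $\xi$ runs over $(0,\infty)$, so integration by parts gives
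\begin{equation}\label{eq:qlip}
\sup_{x>0}|q_P(x)-q_{P'}(x)|\le d(P,P').
\end{equation}

Define $\Psi P$ to have the nonnegative density
\[
-\frac{(W\circ q_P)'(x)}{a(x)},\qquad x>x_1,
\]
and to have its remaining mass at $x_0$. The density has total mass at most $\bar w/a(x_1)\le\theta<1$, so $\Psi P\in\mathcal P$. For $x\ge x_1$, integration by parts gives
\[
(\Psi P)((x,\infty))=\frac{W(q_P(x))}{a(x)}+\int_x^\infty W(q_P(\xi))\Big(\frac1a\Big)'(\xi)\,d\xi .
\]
On $[x_0,x_1]$ the tail of $\Psi P$ is constant. The total variation of $1/a$ on $[x_1,\infty)$ is $1/a(x_1)-1$. Together with \eqref{eq:qlip} and the Lipschitz bound on $W$, this yields $d(\Psi P,\Psi P')\le\theta\,d(P,P')$. Hence $\Psi$ has a fixed point $P$. We take it as the law of $X$, so that $q=q_P$.

\emph{Step 2: the arrival rate.} In \eqref{eq:lamR}, the factor $a(x)$ cancels the denominator of the density. Substituting first $p=q(x)$ and then $e^{-s}=1-tp$, we find that the values $X>x_1$ contribute
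\[
tM\int_0^{q(x_1)}(1-tp)^{M-1}w\big(-\ln(1-tp)\big)\,dp=M\int_0^{s_0}e^{-Ms}w(s)\,ds
\]
to $\lambda_R(M)$. Here we used $-\ln(1-tq(x_1))\ge tq_0\ge s_0$. The atom at $x_0$ contributes a nonnegative amount, which is at most
\[
a(x_0)\,tM(1-tg)^{M-1}\le a(x_0)(1+\gamma)\,tMe^{-tgM}
\le\frac{a(x_0)(1+\gamma)}{g}\,e^{-tgM/2}\le\frac\mu4\,e^{-s_0M}.
\]
Finally, for constant $Y$, inequality \eqref{eq:direct} gives $0\le\lambda_R(M)-\lambda(M)\le g^{-1}e^{-s_0M}$. These three statements imply \eqref{eq:inverse}.\hfill$\square$

\end{document}
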